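\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ep}{\varepsilon}
\newcommand{\cW}{\mathcal W}
\newcommand{\cL}{\mathcal L}
\newcommand{\sF}{\mathsf F}
\newcommand{\sB}{\mathsf B}
\newcommand{\sS}{\mathsf S}
\newcommand{\sT}{\mathsf T}
\newcommand{\sQ}{\mathsf Q}
\newcommand{\sG}{\mathsf G}
\newcommand{\sK}{\mathsf K}
\DeclareMathOperator{\Obs}{Obs}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}

\title{Self-fulfilling Jams in MFG with Density Constraints and Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study, in the presence of an individual Brownian noise, the Mean Field Game proposed by Santambrogio, where the pressure enforcing the constraint $\rho\le1$ acts on the agents as a drift. This interaction is repulsive and is inactive below saturation. Yet we prove that a jam can be created by its mere anticipation. For every dimension $d\ge2$, every positive noise level and every $N$, there are a flat torus, a time horizon and an open set of smooth data with the following property. The unconstrained optimal flow stays strictly below the constraint, and is thus an equilibrium, while at least $2^N-1$ other equilibria (finite-energy weak solutions) have a non-zero pressure, concentrated near the final time. These equilibria do not solve the natural global optimization problem. In contrast, the stationary system with noise and a running payoff has a unique solution on the torus, and this solution obeys a convex variational principle of a different kind.
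\end{abstract}

\section{Introduction}

This paper is about uniqueness and optimality in the Mean Field Game with density constraint introduced in \cite{San}. In that model a saturated crowd develops a pressure $p$, whose gradient pushes the agents. We add an individual noise, so that every agent solves
$$\max\ \mathbb E\Big[\Phi(X_T)-\int_0^T\frac{|\alpha_t|^2}2dt\Big],\qquad dX_t=(\alpha_t-\nabla p_t(X_t))\,dt+\sqrt{2\nu}\,dB_t .$$
On a flat torus $\Omega=\prod_{i=1}^d\R/\Lambda_i\Z$, the equilibrium conditions are
\begin{equation}\label{MFG}
\begin{cases}
\partial_t\varphi+\nu\Delta\varphi+\frac12|\nabla\varphi|^2-\nabla\varphi\cdot\nabla p=0,\\
\partial_t\rho-\nu\Delta\rho+\nabla\cdot(\rho(\nabla\varphi-\nabla p))=0,\\
\rho\le1,\quad p\ge0,\quad p(1-\rho)=0,\\
\varphi(T,\cdot)=\Phi,\quad\rho(0,\cdot)=\rho_0.
\end{cases}
\end{equation}
The system of \cite{San} corresponds to $\nu=0$. Throughout this paper $\nu>0$.

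Uniqueness is left open in \cite{San}, which also asks whether equilibria solve a global optimization problem. With noise, this problem reads
\begin{equation}\label{var}
\min\ \mathcal J(m,v):=\int_0^T\!\!\int_\Omega\frac{|v|^2}2m-\int_\Omega\Phi\,m_T
\end{equation}
among solutions of $\partial_tm-\nu\Delta m+\nabla\cdot(mv)=0$ with $m_0=\rho_0$ and $0\le m\le1$.

There is a case where both answers look obvious. Call \emph{free solution} the pair $(\rho^f,\varphi^f)$ obtained by dropping the constraint and setting $p=0$. If $\rho^f<1$ everywhere, the free solution is an equilibrium. Since nobody has a taste for imitation, and nobody's preferred plan causes any congestion, one expects it to be the only one. Our main result is that this is false, in a robust way.

\begin{theorem}\label{main}
Let $d\ge2$, $\nu>0$ and $N\ge1$. There exist a flat torus $\Omega$ of dimension $d$, a horizon $T>0$, and a non-empty set $\mathcal U$, open for the $C^2$ topology among smooth data $(\rho_0,\Phi)$ with $0<\rho_0<1$ and $\int\rho_0=1$, such that the following holds for all data in $\mathcal U$.
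\begin{enumerate}
\item The free solution satisfies $\max\rho^f<1$. It is an equilibrium, and it is the unique minimizer of \eqref{var}.
\item There are at least $2^N-1$ other equilibria, in the sense of Section \ref{sec:def}. Their pressures are non-zero and pairwise distinct.
\item None of these other equilibria minimizes \eqref{var}, and each of them gives a strictly smaller average payoff $\int\varphi_0\rho_0$ than the free one.
\end{enumerate}
\end{theorem}

The construction is perturbative: the margin $1-\max\rho^f$ is small, and the pressure is concentrated in a short interval before $T$.

The next section reviews earlier work and defines equilibria. Section 3 shows that short jams are governed by a nonlocal obstacle problem, and that every non-degenerate solution of this problem produces a true equilibrium. Section 4 builds an example where it has $2^N$ solutions. Section 5 treats the stationary system, where we do find uniqueness and a variational principle (Theorem \ref{stat}), and lists some open questions.

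\section{About the existing results and the notion of equilibrium}

\subsection{Density constraints and uniqueness in Mean Field Games}

The pressure in \eqref{MFG} comes from the crowd motion model of \cite{MRS}. When the effort field is given, the constrained Fokker--Planck equation has a solution \cite{MSa}, which is unique \cite{DM}. There the noise plays its usual role, since it gives uniqueness for any bounded effort field.

Most of the literature after \cite{San} has studied a different game, defined through the convex problem \eqref{var}, in which the pressure is a price instead of a drift. We refer to \cite{CMS,LS} for the first order case and to \cite{MSi} for the stationary second order case. To our knowledge, no result on uniqueness for the coupled system \eqref{MFG} has been published.

In Mean Field Games, aversion to the crowd usually gives uniqueness through the monotonicity argument of \cite{LL}. Multiple equilibria with noise are known for non-monotone costs, typically costs which reward imitation \cite{BF,BC,Cir}. In \eqref{MFG} the costs do not depend on the crowd at all.

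We borrow three ideas. The first is the Hopf--Cole change of variables, used for quadratic Mean Field Games in \cite{Gue}. The second is the orthogonality argument of \cite{San}. The third is Baiocchi's device of integrating the pressure to get an obstacle problem, applied to Hele-Shaw flows in \cite{EJ}.

\subsection{Equilibria with noise}\label{sec:def}

We take $\Phi$ smooth and $\rho_0$ continuous, with $0<\rho_0<1$. Let $\cW$ be the space of bounded functions $f\in L^2(0,T;H^1(\Omega))$ with $\partial_tf\in L^2(0,T;H^{-1}(\Omega))$. An \emph{equilibrium} is a triple $(\rho,\varphi,p)$ such that:
\begin{itemize}
\item $p\in L^2(0,T;H^1(\Omega))$;
\item $\rho$ and $\eta:=\rho e^{-\varphi/2\nu}$ belong to $\cW$ and are bounded away from $0$;
\item \eqref{MFG} holds, the two PDEs being satisfied in the sense of distributions.
\end{itemize}
In particular $\varphi$ is bounded and belongs to $L^2(0,T;H^1)\cap C([0,T];L^2)$.

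Multiplying $\varphi$ and $p$ by $\nu$ and dividing time by $\nu$ reduces everything to $\nu=1$, which we assume from now on. The system is also invariant under parabolic dilations. We may thus ignore the condition $\int\rho_0=1$ until the end, and work on tori with integer periods.

For $f=(f_1,\dots,f_k)\in\cW^k$, for $F$ smooth on a box containing the range of $f$, and for $\chi\in C^\infty(\Omega)$, mollification in space gives the chain rule
$$\frac d{dt}\int\chi F(f)=\sum_i\langle\partial_tf_i,\chi\,\partial_iF(f)\rangle .$$
It justifies all the computations below. With $w=e^{\varphi/2}=\rho/\eta$, the Fokker--Planck equation reads
\begin{equation}\label{rho}
\partial_t\rho=\nabla\cdot(w\nabla\eta-\eta\nabla w+\rho\nabla p).
\end{equation}
Given \eqref{rho}, the Hamilton--Jacobi equation is equivalent to either of
\begin{equation}\label{HC}
\partial_tw+\Delta w=\nabla p\cdot\nabla w,\qquad\qquad\partial_t\eta-\Delta\eta=\nabla\cdot(\eta\nabla p).
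\end{equation}
For the free solution, $w^f$ and $\eta^f$ solve the backward and the forward heat equation.

\begin{lemma}\label{basic}
Every equilibrium has the following properties.
\begin{enumerate}
\item For a.e.\ $t$ we have $\int(\nabla\varphi_t-\nabla p_t)\cdot\nabla q=0$ for all $q\in H^1$ with $q\ge0$ and $q(1-\rho_t)=0$. Thus $\nabla\varphi-\nabla p$ is the projection of $\nabla\varphi$ onto the admissible velocities of \cite{San}.
\item If $m\in\cW$, $m\ge0$, solves $\partial_tm-\Delta m+\nabla\cdot(m(\alpha-\nabla p))=0$ with $\iint m|\alpha|^2<\infty$, then
$$\int\Phi\,m_T-\frac12\iint m|\alpha|^2=\int\varphi_0m_0-\frac12\iint m|\alpha-\nabla\varphi|^2 .$$
Thus the effort $\nabla\varphi$ is optimal against all such deviations.
\item $\min w_T\le w\le\max w_T$ and $\min\rho_0/\max w_T\le\eta\le1/\min w_T$.
\item If $e^{\osc\Phi/2}\max\rho_0<1$, then $p=0$.
\end{enumerate}
\end{lemma}

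\begin{proof}
The curve $\rho$ is differentiable in $H^{-1}$ at a.e.\ $t$, and $s\mapsto\int q\rho_s$ is maximal at $s=t$. Hence $\langle\partial_t\rho_t,q\rangle=0$. Since $\nabla\rho\cdot\nabla q=0$ and $\rho\nabla q=\nabla q$ a.e., this gives 1. Item 2 follows from $\frac d{dt}\int\varphi m=\int m(\alpha\cdot\nabla\varphi-\frac12|\nabla\varphi|^2)$.

For smooth convex $F\ge0$ we have
$$\frac d{dt}\int\eta F(w)=\int\eta F''(w)|\nabla w|^2,\qquad\frac d{dt}\int F(\eta)=-\int F''(\eta)\nabla\eta\cdot(\nabla\eta+\eta\nabla p).$$
The first identity, with $F$ vanishing exactly on the range of $w_T$, bounds $w$. The upper bound on $\eta$ then follows from $\rho\le1$. Moreover $\nabla p=0$ a.e.\ on $\{\eta<1/\max w_T\}$, so $\int F(\eta)$ is non-increasing whenever $F''=0$ on $[1/\max w_T,\infty)$. Taking $F$ positive exactly below $\min\rho_0/\max w_T$ completes 3. Under the assumption of 4 we may take $F$ positive exactly above $\max\rho_0/\min w_T$, which gives $\rho<1$.
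\end{proof}

Testing with $\varphi^f$ the equation satisfied by a competitor in \eqref{var}, we get
\begin{equation}\label{Jfree}
\mathcal J(m,v)=-\int\varphi_0^f\rho_0+\frac12\iint m|v-\nabla\varphi^f|^2 .
\end{equation}
So, if $\max\rho^f<1$, the free solution is the only minimizer. An equilibrium with $p\neq0$ has $\rho\ne\rho^f$ and is not a minimizer. With $v=\nabla\varphi-\nabla p$, items 1 and 2 and \eqref{Jfree} also give
\begin{equation}\label{loss}
\int(\varphi_0^f-\varphi_0)\rho_0=\frac12\iint\rho|v-\nabla\varphi^f|^2+\frac12\iint|\nabla p|^2 .
\end{equation}
To prove Theorem \ref{main}, it remains to construct the data and the equilibria.

\section{The MFG system with a short jam}

\subsection{Equilibria with a feedback on the initial density}

A plain fixed point argument could always return the free solution. To steer it towards another equilibrium, we let the initial density depend on the pressure and on an auxiliary variable.

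\begin{lemma}\label{fix}
Let $Z$ be a non-empty compact convex subset of a Banach space and $0<\delta<\frac12$. Let
$$\varrho:L^1(\Omega)\times Z\to C(\Omega;[\delta,1-\delta]),\qquad\mathcal Z:L^1(\Omega)\times Z\to Z$$
be continuous. Then, for every smooth $\Phi$, there are $\zeta\in Z$ and an equilibrium with final payoff $\Phi$ such that $\rho(0,\cdot)=\varrho(\int_0^Tp\,dt,\zeta)$ and $\zeta=\mathcal Z(\int_0^Tp\,dt,\zeta)$.
\end{lemma}

\begin{proof}
We use a grid of mesh $h=1/n\le\delta/2$. Grid functions are identified with piecewise constant functions, $\nabla_h$ denotes difference quotients, and $x\sim y$ means that $x$ and $y$ are neighbours. Set
$$r_p(x,y)=\frac{1+(p(x)-p(y))_+}{h^2},\qquad L_pf(x)=\sum_{y\sim x}r_p(x,y)(f(y)-f(x)),$$
and $P_h(s)=(s-1+h)_+/(1-s)$.

Take $\zeta\in Z$ and a grid function $p\ge0$, continuous in time. Solve $\partial_tw+L_pw=0$ with $w_T=e^{\Phi/2}$. Then $w$ stays between the extreme values of $w_T$. Next solve the system of ODEs
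$$\partial_t\rho(x)=\sum_{y\sim x}\Big[\rho(y)r_q(y,x)\frac{w(x)}{w(y)}-\rho(x)r_q(x,y)\frac{w(y)}{w(x)}\Big],\qquad q=P_h(\rho),$$
with initial value $\varrho(\int p\,dt,\zeta)$. It preserves mass and positivity.

Let $G_h$ be the primitive of $P_h$ vanishing at $0$. It vanishes on the initial value and blows up at $1$. We have
$$\frac d{dt}\sum_xG_h(\rho(x))=\sum_x\sum_{y\sim x}\rho(x)r_q(x,y)\frac{w(y)}{w(x)}(q(y)-q(x)).$$
The part of $r_q$ containing $q$ contributes at most $-c\sum|\nabla_hq|^2$, because $\rho\ge\frac12$ where $q>0$. In the other part, replacing $w(y)/w(x)$ by $1$ gives a non-positive sum, since $P_h$ is non-decreasing, and the error is at most $C\sum|\nabla_hw||\nabla_hq|$. Hence, with constants depending only on $\Phi$ and $d$,
\begin{equation}\label{disc}
\frac d{dt}\int G_h(\rho)+c\int|\nabla_hq|^2\le C\int|\nabla_hw|^2 .
\end{equation}
For fixed $h$, the solution therefore stays away from $1$, and $q$ is bounded and Lipschitz in time, uniformly in $(p,\zeta)$. By Schauder's theorem, the continuous map $(p,\zeta)\mapsto(q,\mathcal Z(\int p\,dt,\zeta))$ has a fixed point.

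At this fixed point, $\eta=\rho/w$ solves $\partial_t\eta=L_p^*\eta$. If $x$ is a minimum point of $\eta_t$ and $\eta_t(x)<\delta/\max w_T$, then $p_t(x)=0$, so $r_p(x,y)\le r_p(y,x)$ and $\partial_t\eta(x)\ge0$. Thus $\delta/\max w_T\le\eta\le1/\min w_T$. We also have
$$\frac d{dt}\int\eta w^2\ge c\int|\nabla_hw|^2,\qquad\frac d{dt}\int\eta^2+c\int|\nabla_h\eta|^2\le C\int|\nabla_hp|^2,$$
where the first inequality comes from $L_p(w^2)-2wL_pw=\sum_yr_p(x,y)(w(y)-w(x))^2$. Together with \eqref{disc}, this bounds $\nabla_hw$, $\nabla_hp$ and $\nabla_h\eta$ in $L^2((0,T)\times\Omega)$, uniformly in $h$. The mean of $\rho$ is at most $1-\delta$, so $p_t$ vanishes on a fixed proportion of $\Omega$, and $p$ is bounded in $L^2$ too.

The equations for $\eta$ and $\rho$ are in discrete divergence form. On an edge $(x,y)$ their fluxes are
$$\nabla_h\eta+\eta^*\nabla_hp\qquad\text{and}\qquad w(x)\nabla_h\eta-\eta(x)\nabla_hw+\eta^*w_*\nabla_hp,$$
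where $\eta^*$ and $w_*$ are values at endpoints of the edge. These fluxes are bounded in $L^2$. We apply the Aubin--Lions lemma to the multilinear interpolants. Along a subsequence $h\to0$, the functions $\eta$ and $\rho$ converge strongly in $L^2((0,T)\times\Omega)$, and weakly in $L^2(\Omega)$ at every time. Moreover $p$ and the discrete gradients converge weakly, while $\int p\,dt$ and $\zeta$ converge strongly.

In the limit we obtain \eqref{rho} and the second equation of \eqref{HC}. The relations $0\le p(1-\rho)\le h$ and $\rho_T=e^{\Phi/2}\eta_T$, and the two feedback relations, pass to the limit as well. We conclude by setting $\varphi=2\log(\rho/\eta)$.
\end{proof}

\subsection{A nonlocal obstacle problem}

We fix a \emph{background}: smooth positive functions $\bar\eta,\bar w$ on $[0,T]\times\Omega$ with $\partial_t\bar\eta=\Delta\bar\eta$ and $\partial_t\bar w=-\Delta\bar w$. We write $\bar\rho=\bar\eta\bar w$ and $\ell=\log\bar\eta_T$, and we assume:
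\begin{itemize}
\item[(H)] $\bar\rho_t<1$ for $t<T$; $\{\bar\rho_T=1\}=\overline\Sigma\ne\Omega$, where $\Sigma$ is the union of smooth open sets $\Sigma_1,\dots,\Sigma_N$ with disjoint closures; and $\gamma:=2\Delta\ell>0$ on $\overline\Sigma$.
\end{itemize}
On $\overline\Sigma$ we have $\log\bar w_T=-\ell$, hence $\partial_t\bar\rho(T,\cdot)=\gamma$. By compactness,
\begin{equation}\label{gap}
1-\bar\rho_t\ge c(T-t)\quad\text{on }[0,T]\times\Omega .
\end{equation}

We introduce the operators
$$\sF f=\frac{e^{T\Delta}(\bar\eta_0f)}{\bar\eta_T},\qquad\sB f=\frac{e^{T\Delta}(\bar w_Tf)}{\bar w_0},\qquad\sQ=\sF\sB,$$
$$\sS\Pi=-\nabla\ell\cdot\nabla\Pi,\qquad\sT=\sB\sS,\qquad\cL\Pi=-\frac{\nabla\cdot(\bar\eta_T\nabla\Pi)}{\bar\eta_T}.$$
For the background process, $\sF f$ is the expectation of $f(X_0)$ given $X_T$, and $\sB f$ is the expectation of $f(X_T)$ given $X_0$. The function $2\sS\Pi$ is the loss of payoff caused by a pressure impulse $\Pi$ at time $T$. The operators $\sF$, $\sB$ and $\sT$ have smooth kernels.

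Functions in $H^1_0(\Sigma)$ are extended by zero, and $\mathcal C$ is the cone of the non-negative ones. We denote by $\Obs(f)$ the minimizer of $\int\bar\eta_T(\frac12|\nabla W|^2-fW)$ over $W\in\mathcal C$. It is the smallest $W\in\mathcal C$ with $\cL W\ge f$ in $\Sigma$ (see \cite[Chapter II]{KS}). In particular it is non-decreasing in $f$.

\begin{proposition}\label{layer}
Assume (H). Let $g$ be smooth and $\xi$ continuous. Consider a sequence $\ep\to0$ and equilibria with $\iint p^\ep=O(\ep)$, whose data satisfy
$$\Phi^\ep=2\log\bar w_T+2\ep g+o(\ep)\ \text{ in }C^2,\qquad\rho_0^\ep=\lambda_\ep\,\bar\rho_0\,e^{\ep(\sB g+\xi)+o(\ep)}\ \text{ uniformly}.$$
Suppose that $0<\lambda_0\le\lambda_\ep\le1$ and $(1-\lambda_\ep)/\ep\to\beta\in[0,\infty]$. Then, along a subsequence, $\ep^{-1}\int_0^Tp^\ep dt$ converges weakly in $H^1$ to a function $\Pi$. If $\beta=\infty$ then $\Pi=0$, and otherwise
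$$\Pi=\Obs\big(g-\beta+\sF(\xi+\sT\Pi)\big).$$
\end{proposition}

\begin{proof}
We drop the index $\ep$, and constants do not depend on it. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and we set
$$P(t)=\int p_t,\qquad Y=\int_0^T\|p_t\|_{H^1}dt.$$
By Lemma \ref{basic}, $w$ and $\eta$ lie between two positive constants.

The free solution with the same data is given by heat flows. Hence $w^f\to\bar w$ in $C([0,T];C^2)$ and, uniformly,
\begin{equation}\label{free}
\rho^f=\lambda_\ep\bar\rho\,(1+\ep k+o(\ep)),\qquad\text{with $k$ continuous and }k_T=g+\sF\xi .
\end{equation}
In particular
\begin{equation}\label{gap2}
1-\rho^f\ge(1-\lambda_\ep)+\lambda_0(1-\bar\rho)-C\ep .
\end{equation}

\emph{Step 1: the value function.} The difference $b=w-w^f$ satisfies $b_T=0$ and
$$\frac d{dt}\int\eta b^2=2\int\eta|\nabla b|^2+2\int\eta\,b\,\nabla p\cdot\nabla w^f .$$
Therefore
\begin{equation}\label{b}
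\|b_t\|^2+\int_t^T\|\nabla b\|^2\le C\int_t^T\|b\|\,\|\nabla p\|,
\end{equation}
which gives $\sup_t\|b_t\|+\|b\|_{L^2H^1}\le CY$. By Lemma \ref{basic},
$$\|\nabla p\|^2=\int\nabla p\cdot\nabla\varphi\le-\int p\,\Delta\varphi^f+C\|\nabla p\|\,\|b\|_{H^1}.$$
Since $p_t$ vanishes on a set of measure at least $|\Omega|-\int\rho_0\ge c$, we deduce
\begin{equation}\label{p}
\|p_t\|_{H^1}\le C\big(\sqrt{P(t)}+\|b_t\|_{H^1}\big).
\end{equation}
Inserting \eqref{p} in \eqref{b}, absorbing $\nabla b$ and using Gronwall's lemma, we get $\|b\|_{L^2H^1}\le C\int_0^T\sqrt P$. Hence $Y\le C\int_0^T\sqrt P$.

\emph{Step 2: the jam is short.} Write $\rho=\rho^f+a+D$, where $a_0=D_0=0$ and
\begin{align*}
\partial_ta-\Delta a+\nabla\cdot(a\nabla\varphi^f)&=-\nabla\cdot(\rho\nabla(\varphi-\varphi^f)),\\
\partial_tD-\Delta D+\nabla\cdot(D\nabla\varphi^f)&=\Delta p .
\end{align*}
The energy estimate for the first equation gives $\sup_t\|a_t\|+\|\partial_ta\|_{L^2H^{-1}}\le CY$. We test the second one with $\psi=(-\Delta)^{-1}D$ and use $pD=p(1-\rho^f-a)$. For some constant $C_0\ge0$ and every $t$, this gives
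\begin{equation}\label{Hm1}
\frac12\|\nabla\psi_t\|^2+\int_0^te^{C_0(t-t')}\!\int p\,(1-\rho^f-a)\,dx\,dt'\le0 .
\end{equation}
Take $t=T-\tau$ with $\tau\ge C_1\ep$ and $C_1$ large. By \eqref{gap} and \eqref{gap2},
$$I(\tau):=\int_0^{T-\tau}(T-t)P(t)\,dt\le C_2Y\int_0^{T-\tau}\|p_t\|\,dt .$$
Nash's inequality gives $\|p\|\le\theta^{-1}P+C\theta^{2/d}\|p\|_{H^1}$ for every $\theta>0$. Choosing $\theta=2C_2Y/\tau$, we find
\begin{equation}\label{tail}
I(\tau)\le CY^2(Y/\tau)^{2/d}.
\end{equation}
Extend $P$ by zero to negative times. Then $\int_{T-2\tau}^{T-\tau}\sqrt P\le\sqrt{I(\tau)}$. Summing over dyadic multiples of $\tau$, and using $\int P\le C\ep$ on $[T-\tau,T]$, we obtain
$$Y\le C\sqrt{\tau\ep}+CY(Y/\tau)^{1/d}.$$
If $Y\ge\ep$, we take for $\tau$ a large fixed multiple of $Y$ and absorb the last term. In all cases $Y\le C\ep$.

It now follows from \eqref{p}, and from \eqref{Hm1} and \eqref{gap2}, that
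\begin{equation}\label{bounds}
\int_0^T\|p\|_{H^1}^2\le C\ep,\qquad\|\nabla\psi_T\|^2+\iint p\,\big[(1-\lambda_\ep)+(1-\bar\rho)\big]\le C\ep^2 .
\end{equation}
For $s\ge0$ set $\Pi^\ep_s=\ep^{-1}\int_0^{T-\ep s}p\,dt$. As functions of $s$ with values in $H^1$, these are uniformly bounded and uniformly $\frac12$-H\"older. Along a subsequence, $\Pi_s^\ep\rightharpoonup\Pi_s$ in $H^1$ for every $s$, with $0\le\Pi_s\le\Pi:=\Pi_0$.

We will use several times that, if $f^\ep\to f$ in $C([0,T];H^{-1})$, then
\begin{equation}\label{conc}
\frac1\ep\int_0^{T-\ep s}\langle f_t^\ep,p_t\rangle\,dt\to\langle f_T,\Pi_s\rangle .
\end{equation}
Indeed, since $Y\le C\ep$, we may assume that $f^\ep=f$ is smooth. Then \eqref{conc} follows from $\int(T-t)P\le C\ep^2$, a consequence of \eqref{gap} and \eqref{bounds}.

By \eqref{bounds} and \eqref{conc}, $\int\Pi(1-\bar\rho_T)=0$, so every $\Pi_s$ belongs to $\mathcal C$. By \eqref{bounds} again, $\Pi=0$ if $\beta=\infty$. From now on $\beta<\infty$, so that $\lambda_\ep\to1$.

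\emph{Step 3: the final density.} For smooth $\chi$ we have
$$\int b_0\chi=-\iint(\nabla p\cdot\nabla w)\,e^{t\Delta}\chi .$$
Replacing $w$ by $w^f$ makes an error $O(\ep^{3/2})$. Using \eqref{conc} and the relation $\nabla\bar w_T=-\bar w_T\nabla\ell$ on $\Sigma$, we get $b_0/\ep\rightharpoonup-\bar w_0\sT\Pi$ in $L^2$. Since $\eta_0-\eta_0^f=-\rho_0b_0/(w_0w_0^f)$, this gives
$$(\eta_0-\eta^f_0)/\ep\rightharpoonup\bar\eta_0\,\sT\Pi .$$
The energy estimate for $\eta-\eta^f$ and \eqref{bounds} show that $\eta\to\bar\eta$ in $C([0,T];L^2)$. With $\chi_t=e^{(T-t)\Delta}(w_T\chi)$, we have
$$\int(\rho_T-\rho_T^f)\chi=\int(\eta_0-\eta_0^f)\chi_0-\iint\eta\nabla p\cdot\nabla\chi_t .$$
By \eqref{conc}, $(\rho_T-\rho^f_T)/\ep\to\sF\sT\Pi-\cL\Pi$ in $\mathcal D'(\Sigma)$. Together with \eqref{free}, this means
\begin{equation}\label{final}
(1-\rho_T)/\ep\to\cL\Pi-f\ \text{ in }\mathcal D'(\Sigma),\qquad f:=g-\beta+\sF(\xi+\sT\Pi).
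\end{equation}
In particular $\cL\Pi\ge f$ in $\Sigma$.

\emph{Step 4: the complementarity condition.} By \eqref{free} and the bounds on $a$, along a subsequence $(\bar\rho-\rho^f-a)/\ep$ converges in $C([0,T];H^{-1})$. The value $G$ of its limit at time $T$ belongs to $L^2$.

Next, $D_{T-\ep s}/\ep\to\Delta\Pi_s$ in the sense of distributions. To see this, test the equation for $D$ with the solution of $\partial_t\chi+\Delta\chi+\nabla\varphi^f\cdot\nabla\chi=0$ which takes a given smooth value at time $T-\ep s$. These test functions, extended as constants in time up to $T$, are precompact in $C([0,T];H^1)$, so \eqref{conc} applies. Consequently
\begin{equation}\label{super}
0\le(1-\rho_{T-\ep s})/\ep\to G+s\gamma-\Delta\Pi_s\quad\text{in }\mathcal D'(\Sigma).
\end{equation}

We now divide \eqref{Hm1}, at $t=T$, by $\ep^2$. We have $\nabla\psi_T/\ep\rightharpoonup-\nabla\Pi$. The term containing $\bar\rho-\rho^f-a$ tends to $\int G\,\Pi$ by \eqref{conc}. The remaining term has the non-negative integrand $p(1-\bar\rho)$. Restricting it to $[T-K\ep,T]\times\Sigma$, we see that its lower limit is at least $\int_0^K\!\int\gamma(\Pi_s-\Pi_K)\,dx\,ds$. By \eqref{tail}, $K\int\Pi_K\le CK^{-2/d}$. Letting $K\to\infty$, we get
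\begin{equation}\label{energy}
\frac12\|\nabla\Pi\|^2+\int G\,\Pi+\int_0^\infty\!\!\int\gamma\,\Pi_s\,dx\,ds\le0 .
\end{equation}

Let $W_s$ minimize $J_s(W)=\frac12\|\nabla W\|^2+\int(G+s\gamma)W$ over $\mathcal C$, and set $j(s)=J_s(W_s)$. Since $W_s$ is the smallest non-negative supersolution, \eqref{super} gives $W_s\le\Pi_s$. The function $j$ is concave and Lipschitz, with $j'(s)=\int\gamma W_s$ a.e. It tends to $0$ at infinity, because $(G+s\gamma)_-\to0$ in $L^2(\Sigma)$. By \eqref{energy},
$$J_0(\Pi)\le-\int_0^\infty j'(s)\,ds=j(0).$$
Thus $\Pi=W_0$, and $\langle G-\Delta\Pi,\Pi\rangle=0$. By \eqref{final} and \eqref{super}, $G-\Delta\Pi=\cL\Pi-f$ in $\Sigma$. This distribution is non-negative and $0\le\bar\eta_T\Pi\le C\Pi$, so $\langle\cL\Pi-f,\bar\eta_T\Pi\rangle=0$. Hence $\Pi=\Obs(f)$.
\end{proof}

\subsection{From the obstacle problem back to equilibria}

For $\xi=0$ and $\beta=0$, the limit problem is $\Pi=\Obs(g+\sQ\sS\Pi)$. The function $g$ is the excess density of the free solution, and the nonlocal term comes from anticipation.

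For a non-empty $J\subset\{1,\dots,N\}$, put $\Sigma_J=\bigcup_{j\in J}\Sigma_j$. We say that $\Pi_*\in H^1_0(\Sigma_J)$ is a \emph{regular solution on $\Sigma_J$} if, with $f_*=g+\sQ\sS\Pi_*$:
\begin{itemize}
\item $\cL\Pi_*=f_*$ and $\Pi_*\ge c\dist(\cdot,\partial\Sigma_J)$ in $\Sigma_J$, for some $c>0$;
\item $f_*<0$ on $\overline\Sigma_j$ for $j\notin J$;
\item the equation $\cL W=\sQ\sS W$ in $\Sigma_J$ has no non-zero solution $W\in H_0^1(\Sigma_J)$.
\end{itemize}
Let $\mathcal U_\ep$ be the set of smooth data such that
$$\|\rho_0-\bar\rho_0e^{\ep\sB g}\|_{C^0}+\|\Phi-2\log\bar w_T-2\ep g\|_{C^2}<\ep^2 .$$

\begin{proposition}\label{lift}
Assume (H), let $\Pi_*$ be a regular solution on $\Sigma_J$, and let $\delta>0$. For $\ep$ small enough, all data in $\mathcal U_\ep$ admit an equilibrium with $\|\ep^{-1}\int_0^Tp\,dt-\Pi_*\|_{L^1}<\delta$.
\end{proposition}

\begin{proof}
Let $\sG$ be the inverse of $\cL$ on $\Sigma_J$ with Dirichlet conditions, and let $\sK=\sT\sG\sF$. This operator maps $C(\Omega)$ continuously into every $C^k(\Omega)$. If $\zeta=\sK\zeta$, then $W=\sG\sF\zeta$ solves $\cL W=\sQ\sS W$, so $\zeta=\sT W=0$. By the Fredholm alternative, $I-\sK$ is invertible on $W^{1,\infty}(\Omega)$.

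We have $|\sG\sF\zeta|\le\|\zeta\|_\infty\sG1\le C\|\zeta\|_\infty\dist(\cdot,\partial\Sigma_J)$. Hence there is $r>0$ such that
\begin{equation}\label{affine}
\Obs(f_*+\sF\zeta)=\Pi_*+\sG\sF\zeta\qquad\text{for }\zeta\in Z:=\{\|\zeta\|_{W^{1,\infty}}\le r\}.
\end{equation}
The set $Z$ is compact and convex in $C(\Omega)$. Let $\mathcal R$ be the radial retraction of $W^{1,\infty}$ onto $Z$, and let $M-1$ bound the $L^1$ norms of the functions in \eqref{affine}. Fix $\lambda_0\in(0,1)$ such that $\lambda_0e^{\osc\Phi/2}<1$ for all data in $\mathcal U_\ep$, $\ep\le1$. Take a continuous function $\lambda:\R_+\to[\lambda_0,1]$, equal to $1$ on $[0,M]$ and to $\lambda_0$ on $[M+1,\infty)$.

Consider any sequence $\ep\to0$ and any data $(\rho_0,\Phi)\in\mathcal U_\ep$. It is enough to find the required equilibria along a subsequence. Write $\Pi^\ep=\ep^{-1}\int_0^Tp\,dt$, and let $\widehat\Pi^\ep$ be its radial retraction onto the ball of radius $M+1$ in $L^1$. For small $\ep$ we can apply Lemma \ref{fix} with
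\begin{align*}
\varrho&=\lambda(\|\Pi^\ep\|_{L^1})\,\rho_0\exp\big(\ep[\zeta-\sT(\widehat\Pi^\ep-\Pi_*)]\big),\\
\mathcal Z&=\mathcal R\,(I-\sK)^{-1}\big[\sT(\widehat\Pi^\ep-\Pi_*)-\sK\zeta\big].
\end{align*}
We obtain an equilibrium and some $\zeta^\ep\in Z$. If $\|\Pi^\ep\|_{L^1}\ge M+1$, then $\varrho\le\lambda_0$, and Lemma \ref{basic} gives $p=0$, a contradiction. So $\|\Pi^\ep\|_{L^1}<M+1$ and $\widehat\Pi^\ep=\Pi^\ep$.

Put $\lambda_\ep=\lambda(\|\Pi^\ep\|_{L^1})$. Along a subsequence, $\zeta^\ep\to\zeta\in Z$ uniformly, $\sT\Pi^\ep$ converges uniformly, and $(1-\lambda_\ep)/\ep\to\beta$. Proposition \ref{layer} applies and gives $\Pi^\ep\to\Pi$ in $L^1$, with $\xi=\zeta-\sT(\Pi-\Pi_*)$. The feedback cancels the nonlocal term: either $\beta=\infty$ and $\Pi=0$, or
$$\Pi=\Obs(f_*+\sF\zeta-\beta).$$
In both cases $\|\Pi\|_{L^1}\le M-1$. Hence $\lambda_\ep=1$ for small $\ep$, so $\beta=0$ and $\Pi=\Pi_*+\sG\sF\zeta$.

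It follows that $\sT(\Pi^\ep-\Pi_*)-\sK\zeta^\ep\to0$ in $W^{1,\infty}$. Therefore $\zeta=0$, $\Pi=\Pi_*$, and the retraction $\mathcal R$ is inactive for small $\ep$. The fixed point relation then reduces to $\zeta^\ep=\sT(\Pi^\ep-\Pi_*)$, which means that $\varrho=\rho_0$ exactly.
\end{proof}

\section{An example where anticipation creates the jam}

We need regular solutions for a function $g$ which is \emph{negative}. The picture is the following. A fast group reaches the saturated zone from both sides, travelling around the torus in either direction. A slow group reaches it from the left only, and can also end up in an uncongested place. Pressure builds up along a long queue on the left and is released where the two streams meet. There it helps the slow group and, on balance, harms the fast one. If the agents expect this, more slow agents come in and more fast agents join the queue. This produces the compression that was expected.

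\subsection{A model problem in the plane}

On $\R^2$, with coordinates $(x,y)$, set
$$\eta_1=2\cosh x,\quad\eta_2=e^{-x/2},\quad\eta=\eta_1+\eta_2,\quad\pi_i=\eta_i/\eta,\quad\ell=\log\eta .$$
Then $\ell''>0$. In this subsection $\cL$ and $\sS$ are defined with $\eta$ in place of $\bar\eta_T$. Given $R\in C_c^\infty(\R^2;[0,1])$, we put
$$\sQ_\infty f=\sum_{i=1}^2c_i(f)\,\pi_i,\qquad c_i(f)=\frac1{m_i}\int\pi_iRf,\qquad m_i=\int\pi_iR .$$

\begin{lemma}\label{model}
There are a smooth bounded open set $\Sigma_0$, a function $R$ with $\{R=1\}=\overline\Sigma_0$, and a function $U\in C^\infty(\overline\Sigma_0)\cap H^1_0(\Sigma_0)$ with $U\ge c\dist(\cdot,\partial\Sigma_0)$ in $\Sigma_0$, $c>0$, such that
$$g_0:=\cL U-\sQ_\infty\sS U<0\quad\text{on }\overline\Sigma_0,$$
and such that $\cL-\sQ_\infty\sS$ is injective on $H_0^1(\Sigma_0)$.
\end{lemma}

\begin{proof}
Let $\omega=\int_\R\eta^{-1}dx$. We have $\int_\R\ell'/\eta=0$, and an integration by parts gives
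\begin{equation}\label{kappa}
\int_\R\frac{\pi_1\ell'}\eta=-\int_\R\frac{\pi_2\ell'}\eta=\frac12\int_\R\eta_2\,(\eta^{-2})'=\frac14\int_\R\frac{\eta_2}{\eta^2}=:\kappa\omega,\qquad0<\kappa<\frac14 .
\end{equation}
The sign of $\kappa$ is what makes the example work.

For large $A$ define
$$u(x)=\int_x^{\sqrt A}\frac{A+n}{\eta},\qquad n=2\sinh x+32e^{-x/2},$$
so that $\cL u=\pi_1-16\pi_2$. The function $e^x(A+n)$ increases from $-1$ to $+\infty$ and is positive at $0$. Also $u'\to1$ at $-\infty$. Hence $\{u>0\}$ is an interval $I=(-L,\sqrt A)$ with $L>0$, and $u'\ne0$ at its endpoints.

The functions $n/\eta-\sgn x$, $\ell'-\sgn x$ and $\pi_2$ are bounded and integrable on $\R$. The condition $u(-L)=0$ thus gives $L=A\int_I\eta^{-1}+O(\sqrt A)$, whence $|I|\sim L\sim A\omega$ as $A\to\infty$. Since $\sS u=\ell'(A+n)/\eta$, we obtain from \eqref{kappa}
\begin{equation}\label{aver}
\frac1{|I|}\int_I\pi_1\sS u\to1+\kappa,\qquad\frac1{|I|}\int_I\pi_2\sS u\to-\kappa .
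\end{equation}

Fix a smooth convex function $\vartheta$, zero on $(-\infty,0]$ and positive on $(0,\infty)$, with $\vartheta''\le\kappa/4$. For large $A'$ set
$$U(x,y)=\big(u(x)-\vartheta(|y|-A')\big)_+,\qquad\Sigma_0=\{U>0\}.$$
The gradient of $u(x)-\vartheta(|y|-A')$ does not vanish on its zero set. So $\Sigma_0$ is smooth and bounded, and $U\ge c\dist(\cdot,\partial\Sigma_0)$ in $\Sigma_0$. As $A'\to\infty$, the averages of $\pi_i\sS U$ over $\Sigma_0$ tend to those of $\pi_i\sS u$ over $I$.

Let $B$ be a rectangle of area $\kappa|\Sigma_0|$, at positive distance from $\Sigma_0$, contained in the strip $\{0\le x\le1\}$. In this strip $\pi_2>1/7$. Choose $R$ with $\{R=1\}=\overline\Sigma_0$, close in $L^1$ to $1_{\Sigma_0}+\frac121_B$. Up to an arbitrarily small error,
$$m_1\le(1+\kappa/2)|\Sigma_0|,\qquad m_2\ge\kappa|\Sigma_0|/14 .$$
By \eqref{aver}, choosing $A$, then $A'$, then $R$, we get $c_1(\sS U)>1+\kappa/3$ and $c_2(\sS U)>-15$. Hence, on $\overline\Sigma_0$,
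$$g_0\le\pi_1-16\pi_2+\frac\kappa4-\Big(1+\frac\kappa3\Big)\pi_1+15\pi_2\le\frac\kappa4-\frac\kappa3<0 .$$

Finally, let $\sG$ be the Dirichlet inverse of $\cL$ on $\Sigma_0$. An element of the kernel of $\cL-\sQ_\infty\sS$ has the form $\sum_jc_j\sG\pi_j$, with $m_ic_i=\sum_jc_j\int\pi_i\sS\sG\pi_j$. Add to $R$ a small multiple $\tau$ of a non-negative bump supported away from its support. This increases $m_1$ and $m_2$ linearly and changes nothing else in this $2\times2$ system. Its determinant is then a polynomial of degree two in $\tau$. For small $\tau>0$ it does not vanish, and $g_0$ stays negative.
\end{proof}

\subsection{Realization on a torus}

\begin{lemma}\label{torus}
For every $d\ge2$ and $N\ge1$ there are a torus with integer periods, a background satisfying (H), and a smooth function $g<0$, such that a regular solution $\Pi^J$ exists on $\Sigma_J$ for every non-empty $J$.
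\end{lemma}

\begin{proof}
Let $T$ be a large integer and $\Omega=(\R/4T\Z)^2\times(\R/\Z)^{d-2}$, with points $X=(x,y,z)$. Functions of $(x,y)$ are taken constant in $z$. We work on the time interval $[t_0,T]$, with $t_0=T^{-1/2}$, and shift time at the end. Thus $\sF$, $\sB$ and $\sQ$ refer to this interval.

Let $\Sigma_j$ and $R_j$ be the translates of $\Sigma_0$ and $R$ by $y_j=4Tj/N$ in the variable $y$. Define
$$\bar\eta_t(x)=\sqrt{T/t}\,\sum_aA_a\,e^{-(x-2Ta)^2/4t},$$
where $a$ runs over $1+2\Z$, with $A_a=e^T$, and over $-\frac12+2\Z$, with $A_a=e^{T/4}$. This is a positive periodic solution of the heat equation. We put $\bar\rho_T=\sum_jR_j$, and let $\bar w$ be the backward heat flow of $\bar\rho_T/\bar\eta_T$. For the moment $\bar w_T$ is only non-negative.

We have $\bar\eta_T=e^{-x^2/4T}\sum_aA_ae^{-Ta^2}e^{ax}$. The coefficient $A_ae^{-Ta^2}$ equals $1$ for $a\in\mathcal A:=\{-1,1,-\frac12\}$, and is at most $e^{-Ta^2/2}$ otherwise. Let $\varpi_a(x)$ be the relative weight of the term $a$ in this sum. As $T\to\infty$, locally uniformly in $x$ and with all derivatives, $\bar\eta_T\to\eta$ and $\varpi_a\to\varpi_a^\infty:=e^{ax}/\eta$ for $a\in\mathcal A$. The other weights are exponentially small in $Ta^2$.

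Let $\Gamma$ be the heat kernel of $\Omega$ and $s=T-t$. The function
$$k_t(X',X)=\bar\eta_t(X)\,\Gamma_s(X'-X)/\bar\eta_T(X')$$
is a probability density in $X$, and $\bar\rho_t=\int k_t(X',\cdot)\bar\rho_T(X')\,dX'$. Completing the square shows that $k_t(X',\cdot)$ is a mixture of periodized Gaussians, with weights $\varpi_a(x')$. Their means are $X'+\frac sT(2Ta-x')e_1$. Their variance is $2st/T$ in $x$ and $2s$ in the other variables.

\emph{Step 1: the constraint before time $T$.} For $s\ge1$, this description gives $\bar\rho_t\le C\sqrt{T/t}\,/s$, with $C$ independent of $T$. Since $t_0T\to\infty$, there is $K$ such that $\bar\rho_t\le\frac12$ on $[t_0,T-K]$ for large $T$.

For $0\le s\le K$, the function $\bar\rho_{T-s}$ differs by $o(1)$, in the $C^1$ norm in $(s,X)$, from the periodized sum of the $N$ translates of
$$\rho_s^\infty=\sum_{a\in\mathcal A}\big(e^{s\Delta}(\varpi_a^\infty R)\big)(\cdot-2sa\,e_1).$$
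This function decays rapidly at infinity, and $\partial_s\rho^\infty=-2\ell''<0$ on $\{s=0\}\times\overline\Sigma_0$.

Given $s>0$ and $x$, let $x'$ solve $x'+2s\ell'(x')=x$. Bounding the convex function $\ell$ from below by its tangent at $x'$, we get
$$\varpi_a^\infty(x-2sa)\le\varpi_a^\infty(x')\,e^{-2s(a-\ell'(x'))^2}.$$
Hence $\sum_a\varpi_a^\infty(x-2sa)<1$, and so $\rho_s^\infty<1$ for $s>0$. For large $T$ we conclude that $\bar\rho_t\le1-c(T-t)$ on $[t_0,T]$, with $c>0$. Near $\{T\}\times\overline\Sigma$ this follows from the sign of the time derivative, and elsewhere from uniform convergence. Also $\Delta\log\bar\eta_T>0$ on $\overline\Sigma$ for large $T$.

\emph{Step 2: the operator $\sQ$.} The kernel of $\sF$ is $k=k_{t_0}$, and
$$\bar\rho_{t_0}\sB f=\int k(X',\cdot)\,\bar\rho_T(X')f(X')\,dX'.$$
Let $X'$ lie in the support of $R_j$ and let $a\in\mathcal A$. The corresponding Gaussian has the following features.
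\begin{itemize}
\item In $x$ it has mean $2Ta+O(t_0)$ and variance $\sim2t_0$. The points $2Ta$ for $a=\pm1$ coincide on the torus, and are far from the point for $a=-\frac12$.
\item In $y$ it has mean $y_j+O(1)$ and variance $\sim2T$, while the points $y_j$ are $4T/N$ apart.
\item In $z$ it tends to the uniform law.
\end{itemize}
The errors in the means are negligible with respect to the standard deviations. These are in turn negligible with respect to the distances between the centres. Hence there are probability densities $\sigma_{ij}$, $i=1,2$, $j\le N$, with disjoint supports, such that
$$\Big\|k(X',\cdot)-\sum_i\pi_i(x')\sigma_{ij}\Big\|_{L^1}\to0\quad\text{uniformly for $X'$ in the support of }R_j.$$
Let $|f|\le1$ and $c_{ij}=m_i^{-1}\int\pi_iR_jf$. In $L^1$, uniformly in $f$,
$$\bar\rho_{t_0}\sB f=\sum_{i,j}m_ic_{ij}\sigma_{ij}+o(1),\qquad\bar\rho_{t_0}=\sum_{i,j}m_i\sigma_{ij}+o(1).$$
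As $|\sB f|\le1$, it follows that $\int|\sB f-c_{ij}|\sigma_{ij}\to0$. Thus $\sQ f=\sum_ic_{ij}\pi_i+o(1)$ on $\Sigma_j$. In other words, once each $\Sigma_j$ is identified with $\Sigma_0\times(\R/\Z)^{d-2}$, the operator $\sQ$ converges in norm on $L^\infty(\Sigma)$ to the direct sum of $N$ copies of $\sQ_\infty$.

\emph{Step 3: positivity.} For fixed $T$, replace $\bar\rho_T$ by $(1-\tau)\bar\rho_T+\tau$, with $\tau>0$ small. This does not change $\Sigma$ or $\bar\eta$. It replaces $\bar\rho$ by $(1-\tau)\bar\rho+\tau\tilde\rho$, where $\tilde\rho$ is smooth and $\tilde\rho_T=1$. By Step 1, (H) holds for small $\tau$. Since $\sQ$ depends continuously on $\tau\ge0$, we can take $\tau=\tau(T)$ so small that Step 2 remains valid.

\emph{Step 4: the regular solutions.} Let $g$ be a smooth negative function on $\Omega$, equal to the translate of $g_0$ on each $\overline\Sigma_j$. Fix $q>d$ and a non-empty $J$. The operators
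$$\cL-\sQ\sS:\ W^{2,q}\cap W_0^{1,q}(\Sigma_J)\to L^q(\Sigma_J)$$
converge in norm as $T\to\infty$. The limit is a finite rank perturbation of an isomorphism. It is injective by Lemma \ref{model}, since an element of its kernel does not depend on $z$. Hence it is invertible, and so is $\cL-\sQ\sS$ for large $T$. By elliptic regularity, this gives the third condition in the definition of a regular solution.

The function $\Pi^J=(\cL-\sQ\sS)^{-1}g$ converges in $C^1$ to $U$ on each $\overline\Sigma_j$ with $j\in J$, which gives the first condition. For $j\notin J$ we have $\sQ\sS\Pi^J\to0$ uniformly on $\overline\Sigma_j$, which gives the second.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take the background and the function $g$ of Lemma \ref{torus}. For data in $\mathcal U_\ep$ we have $\eta^f=\bar\eta(1+O(\ep^2))$ and $w^f\le\bar we^{\ep\max g}(1+O(\ep^2))$. Since $\max g<0$, this gives $\max\rho^f<1$ for small $\ep$.

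The $2^N-1$ functions $\Pi^J$ are non-zero and pairwise distinct. We apply Proposition \ref{lift} to each of them, with $\delta$ less than half of their $L^1$ norms and of their mutual $L^1$ distances. For a small fixed $\ep$, we obtain $2^N-1$ equilibria with distinct non-zero pressures, for all data in $\mathcal U_\ep$. The assertions on optimality follow from \eqref{Jfree} and \eqref{loss}.

Finally we dilate space and time so that one element of $\mathcal U_\ep$ has mass one, we keep the data of mass one, and we rescale to the given $\nu$.
\end{proof}

These jams are also invisible to the $L^m$ penalization discussed in \cite{San}. For data in $\mathcal U$, let $(\rho_m,v_m)$ minimize $\mathcal J(\rho,v)+\frac1m\iint\rho^m$ without the density constraint. Comparison with the free solution and \eqref{Jfree} give $\iint\rho_m|v_m-\nabla\varphi^f|^2\to0$. Hence $\rho_m$ converges weakly to $\rho^f$ as $m\to\infty$.

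\section{The stationary system and some open questions}

\subsection{Uniqueness and a hidden variational principle}

Let $\Omega$ be a flat torus of any dimension with $|\Omega|>1$, let $\nu>0$, and let $\Psi$ be a continuous running payoff. The stationary version of \eqref{MFG}, with an unknown average payoff $\bar H\in\R$, is
\begin{equation}\label{erg}
\begin{cases}
\nu\Delta\varphi+\frac12|\nabla\varphi|^2-\nabla\varphi\cdot\nabla p+\Psi=\bar H,\\
-\nu\Delta\rho+\nabla\cdot(\rho(\nabla\varphi-\nabla p))=0,\\
\rho\le1,\quad p\ge0,\quad p(1-\rho)=0,\quad\int\rho=1.
\end{cases}
\end{equation}
We consider distributional solutions with $\rho,\varphi,p\in H^1$ and with $\varphi$ and $\log\rho$ bounded. We write $\mathfrak m(s)=\min(s,2-s)_+$.

\begin{theorem}\label{stat}
System \eqref{erg} has exactly one such solution, up to adding a constant to $\varphi$. For a suitable choice of this constant, $p=\varphi_+$, $\rho=\min(1,e^{\varphi/\nu})$, and
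\begin{equation}\label{strange}
\nu\Delta\varphi-\tfrac12\sgn(\varphi)|\nabla\varphi|^2+\Psi=\bar H .
\end{equation}
Moreover $\mu=\rho+1-e^{-p/\nu}$ minimizes, among functions with values in $[0,2]$, the convex functional
$$E_{\bar H}(\mu)=\int\frac{\nu^2|\nabla\mu|^2}{2\,\mathfrak m(\mu)}+(\bar H-\Psi)\,\mu .$$
\end{theorem}

The change of sign in \eqref{strange} is the one met in the static example of \cite{San}. Here it appears as the derivative $\pm1$ of a concave mobility, of the kind used in \cite{DNS}. Equation \eqref{cline} below is a selection--migration equation from population genetics \cite{Fle}, for which concavity is known to favour uniqueness \cite{BH}.

\begin{proof}
By scaling, $\nu=1$. Testing the second equation with $\log\rho+p-\varphi$ shows that this function is constant, and we normalize it to $0$. This gives the formulas for $p$ and $\rho$, and then \eqref{strange}. Put $z=e^{\varphi/2}$ where $\varphi\le0$, and $z=2-e^{-\varphi/2}$ where $\varphi\ge0$. This change of variable is $C^{1,1}$, and it makes \eqref{erg} equivalent to
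\begin{equation}\label{cline}
2\Delta z=(\bar H-\Psi)\,\mathfrak m(z),\qquad0<z<2,\qquad\int\min(z,1)^2=1 .
\end{equation}
In particular $\varphi\in W^{2,q}$ for all finite $q$.

\emph{Uniqueness.} Take two solutions with $\bar H_1\ge\bar H_2$. On $\{\varphi_1>\varphi_2\}$, equation \eqref{strange} gives
$$\Delta(\varphi_1-\varphi_2)\ge\tfrac12\sgn(\varphi_2)\,\nabla(\varphi_1+\varphi_2)\cdot\nabla(\varphi_1-\varphi_2).$$
If this set were non-empty, the strong maximum principle \cite[Theorem 9.6]{GT} would make $\varphi_1-\varphi_2$ a positive constant. This contradicts the equality of the masses, because $|\Omega|>1$ forces each $\{\varphi_i<0\}$ to be non-empty. So $\varphi_1\le\varphi_2$. Equality of the masses now gives $\varphi_1=\varphi_2$ on the open set $\{\varphi_1<0\}$. Hence $\bar H_1=\bar H_2$, and we can exchange the two solutions.

\emph{Existence and minimality.} Set $\mu=2\int_0^z\mathfrak m$, which agrees with the formula in the statement. Then $\mathfrak m(\mu)=\mathfrak m(z)^2$ and
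$$E_{\bar H}=\int2|\nabla z|^2+(\bar H-\Psi)\mu .$$
For every $\bar H$, this expression has a minimizer $z\in H^1$, and by truncation we may restrict to values in $[0,2]$. A minimizer solves the PDE in \eqref{cline}. By the strong maximum principle, either $z\equiv0$, or $z\equiv2$, or $0<z<2$.

The functional is convex in $\mu$, because $\mathfrak m$ is concave on $[0,2]$. So the values of $\int\min(\mu,1)=\int\min(z,1)^2$ at its minimizers form an interval. By compactness, this interval has a closed graph as a function of $\bar H$. It equals $\{0\}$ for $\bar H>\max\Psi$ and $\{|\Omega|\}$ for $\bar H<\min\Psi$. By connectedness it contains $1$ for some $\bar H$, and the corresponding minimizer solves \eqref{cline}.
\end{proof}

\subsection{Some open questions}

\paragraph{First question: how dilute can the free solution be?} In Theorem \ref{main}, $\max\rho^f$ is close to $1$. Lemma \ref{basic} excludes jams when $e^{\osc\Phi/2\nu}\max\rho_0<1$. We do not know whether there is a universal $c>0$ such that $\max\rho^f\le c$ implies uniqueness.

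\paragraph{Second question: what happens in dimension one, or without noise?} The second space variable provides the slow group with its uncongested alternative. The noise lets the fast group choose between the two sides. We do not know whether $\max\rho^f<1$ excludes jams when $d=1$, and our proof says nothing about $\nu=0$.

\paragraph{Third question: does the stationary equilibrium describe long games?} If a running payoff is added to \eqref{MFG}, one may hope that, for large $T$, all equilibria spend most of their time near the solution of Theorem \ref{stat}. The usual proofs of this property rely on a monotonicity which also gives uniqueness in finite horizon. By Theorem \ref{main}, a different argument is needed here.

\end{document}
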